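# Nonparametric Estimation of Extreme Quantiles for Increasing Functions of Positively Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Li, Peng and Yao estimate quantiles of a function of $p$ dependent variables, beyond the range of the data, by resampling from a parametric vine copula. We show that the parametric family can be dropped when the function is increasing and the variables are positively dependent with a Markov structure. No smoothness or extreme value condition takes its place. One bootstrap distribution gives finite-sample lower confidence bounds for all increasing events at once. Its relative error is governed by the joint exceedance probabilities of the cliques, however small the probability of the event itself.

For fixed $p$ and totally positive densities on a decomposable graph, this determines which quantiles can be estimated, up to logarithmic factors. If the clique probabilities are above $1/n$ on the extreme event, estimation succeeds without knowledge of the graph. If one is below $1/n$, every estimator fails at the true law or at a nearby one. With a known structure, a refinement attains the optimal worst-case rate for simultaneous estimation, again up to logarithmic factors.

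*Keywords:* Bootstrap, conditional independence, extreme quantile, minimax lower bound, stochastic monotonicity, truncated vine.

## 1 Introduction

Suppose that we observe $n$ independent copies of $X=(X_1,\dots,X_p)$, and that $\xi=h(X)$ for a known function $h$. We wish to estimate

$$Q(\alpha)=\min\{t:\ P(\xi>t)\le\alpha\}$$

when $\alpha$ is much smaller than $1/n$.

The usual methods extrapolate by means of an assumption on the tail. This may be multivariate regular variation (Drees and de Haan 2015) or a tail large deviation principle (de Valk 2016). Graphical models for extremes add conditional independence to a limit theory of this kind (Engelke and Hitz 2020, Papastathopoulos and Wadsworth 2026).

Gong, Li, Peng and Yao (2015) took another route. They observed that a jointly extreme event need not make any single component extreme, and they resampled from empirical margins joined by a parametric vine copula. Their work leaves two questions. First, the parametric copula is itself an extrapolation into regions without data, so can it be removed? Second, how extreme a quantile can be reached? For sums of independent and identically distributed variables, Huang, Lam and Liu (2024) study the second question and find a dichotomy between light and heavy tails. Nonparametric estimators of vines and Bayesian networks are available (Nagler and Czado 2016, Huang, Chi and Chen 2026), but guarantees on absolute error say nothing about probabilities below $1/n$.

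In this paper we answer both questions for increasing $h$ and positively dependent variables. Assume that each $X_j$ depends on its predecessors only through at most $m$ parents, as in a vine truncated after $m$ trees. The method has three steps:

1. Bound each conditional survival function from below, using the observations whose conditioning variables are smaller.
2. Chain these bounds into a joint distribution.
3. Read off the quantile from a large bootstrap sample.

Its accuracy is decided by one quantity. Call a variable together with its parents a clique. Let $R_j$ be the probability that a fresh observation equals or exceeds $X$ in every coordinate of the $j$-th clique, and put $R=\min_jR_j$. What matters is the size of $nR$ on the event $\{\xi\ge Q(\alpha)\}$.

Theorem 1 bounds the relative error in terms of the $R_j$. It holds for all $n\ge3$ and $p$, simultaneously for all increasing $h$ and all $\alpha$, and the parents may be unknown.

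Theorems 2 and 3 identify the limit for totally positive densities on a decomposable graph, when $p$ is fixed and $\xi$ is continuous. If $nR\gg(\log n)^{m+1}$ on the extreme event, an estimator that knows nothing about the graph is consistent. If $nR\ll(\log n)^{-m-1}$ on a fixed fraction of the event, no estimator is consistent at both the true law and a nearby law with the same graph.

Theorems 4 and 5 concern a known structure and clique probabilities of order $r$. They show that the best worst-case simultaneous relative error is $p(nr)^{-1/(m+1)}$ up to logarithmic factors, when this quantity is small.

The gain can be large. Let $\xi$ be the mean of $p$ successive values of a stationary Gaussian AR(1) process with coefficient $\phi$, and let $\alpha=n^{-a}$. In the sense of Theorem 3, estimation is possible for $a<a^*$ and impossible for $a>a^*$. The table gives $a^*$; see Example 1. The estimator is not told that the process is Gaussian, stationary or Markov.

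| | $\phi=.2$ | $\phi=.5$ | $\phi=.8$ | $\phi=.9$ |
|---|---|---|---|---|
| $p=20$ | 7.83 | 4.68 | 1.96 | 1.38 |
| $p=40$ | 15.83 | 9.67 | 3.64 | 1.99 |

Several ingredients come from earlier work. Confidence bounds from one-sided local averages and block estimators are standard in monotone regression (Dümbgen 2003, Deng and Zhang 2020). Henzi, Ziegel and Gneiting (2021) estimate a single stochastically monotone conditional distribution. Comparisons of Markov laws that use monotonicity in both directions appear in Hu and Pan (2000) and Ansari and Ritter (2024). Bounds on global distances by sums over cliques are due to Daskalakis and Pan (2017). The new step here is a comparison in relative error, which survives conditioning on an arbitrarily rare increasing event.

Section 2 describes the model and the estimator. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

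## 2 Methodology

### 2.1 Notation

Write $P$ for the law of $X$ and $P_n$ for the empirical measure, with $n\ge3$. For $D\subset\{1,\dots,p\}$, $x_D$ is the corresponding subvector, and $P_D$ and $P_{n,D}$ are the corresponding marginals. We write $x_{<j}=(x_1,\dots,x_{j-1})$, and similarly $x_{\le j}$. For $u\in(0,1)^m$ put $|u|=u_1\cdots u_m$.

All sets and functions are Borel. "Increasing" means coordinatewise nondecreasing, and $h$ is always increasing. An *upper set* is a set with an increasing indicator. A *ray* is an upper set in $\mathbb R$, and a *box* is a product of intervals. Put $A_\alpha=\{x:h(x)\ge Q(\alpha)\}$, so that $P(A_\alpha)\ge\alpha$.

A sub-probability kernel $K$ with values in $\mathbb R$ is *monotone* if $K(J\mid x)$ is increasing in $x$ for every ray $J$. For $G\ge0$ write

$$KG(x)=\int G(x,y)K(dy\mid x)=\int_0^\infty K(\{y:G(x,y)>a\}\mid x)\,da. \tag{2.1}$$

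If $K$ is monotone and $G$ is increasing, then $KG$ is increasing.

Everything below is invariant under increasing bijections of the coordinates. Hence $\mathbb R^p$ may be replaced by any product of open intervals.

### 2.2 Dependence structure

Fix $m\ge1$ and sets $D_j\subset\{1,\dots,j-1\}$ with at most $m$ elements each. We impose two conditions.

**A1.** The conditional law of $X_j$ given $X_{<j}$ has a monotone version $K_j(\cdot\mid x_{D_j})$ that depends only on $x_{D_j}$.

**A2.** For each $j$, the variables $X_1,\dots,X_{j-1}$ can be listed, with those indexed by $D_j$ first, so that the conditional law of each given its predecessors in the list has a monotone version.

The cliques and their joint exceedance probabilities are

$$C_j=D_j\cup\{j\},\qquad R_j(x)=P(X_i\ge x_i\text{ for all }i\in C_j).$$

We write $R_j=R_j(X)$ and $R=\min_jR_j$.

**Remark 1.** (i) A D-vine truncated after $m$ trees has $D_j=\{j-m,\dots,j-1\}\cap\{1,\dots,p\}$. We do not need its conditional copulas to be free of the conditioning values.

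(ii) Both conditions hold with $m=1$ for a Markov chain or Markov tree whose pair copulas are stochastically increasing in both directions. For A2, list the variables outwards from the parent of $j$. This covers positively dependent Gaussian, Clayton, Gumbel and Frank copulas, as well as singular ones such as the comonotone copula.

(iii) A density $f$ is multivariate totally positive of order two (MTP$_2$) if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Its marginal densities are then MTP$_2$ (Karlin and Rinott 1980). If all these densities are positive and finite, the law of any component given any set of the others has a monotone likelihood ratio, and so is monotone. Then A2 holds for every listing, and A1 reduces to conditional independence.

(iv) Conditional independence alone is not enough. Let $P$ have continuous margins and $P(A)=\alpha<1$. Draw $N$ points from $P(\cdot\mid A^c)$. The uniform law on them gives $A$ probability zero, and it is a Markov chain because each coordinate determines the point. After averaging over the points, $n$ draws from it are within total variation $n\alpha+n^2/N$ of $n$ draws from $P$. So a nonnegative lower confidence bound of level $1-\delta$, valid for all Markov chains, is zero with $P$-probability at least $1-\delta-n\alpha$. This is related to the hardness result of Shah and Peters (2020).

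### 2.3 Estimation for the conditional distributions

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1).

**Lemma 1.** Suppose that a class of sets has at most $S$ traces on any $2n$ points, and put $\varepsilon^2=4\{\log S+\log(8/\delta)\}/n$. With probability at least $1-\delta$, every member $I$ satisfies $|P_n(I)-P(I)|\le\varepsilon\max\{P_n(I),P(I)\}^{1/2}$, and hence

$$\big|\sqrt{P_n(I)}-\sqrt{P(I)}\big|\le\varepsilon. \tag{2.2}$$

The user supplies $\delta\in(0,1)$ and, for each $j$, a family $\mathcal D_j$ of candidate parent sets contained in $\{1,\dots,j-1\}$. This may be a single set, all sets of a given size, or all subsets. Let $M$ be the largest size of a candidate.

The boxes that restrict at most $2M+1$ coordinates have at most $(4n^2p)^{2M+1}$ traces on $2n$ points. We therefore set

$$\varepsilon^2=\frac4n\big\{(2M+1)\log(4n^2p)+\log(8/\delta)\big\}.$$

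Let $\Omega$ be the event that (2.2) holds for all these boxes. It has probability at least $1-\delta$.

For $E\subset\{1,\dots,j-1\}$ and a ray $J$, put

$$L_{j,E}(J\mid x)=\max_I\left[\frac{\big(\sqrt{P_n(X_E\in I,\ X_j\in J)}-\varepsilon\big)_+}{\sqrt{P_n(X_E\in I)}+\varepsilon}\right]^2 .$$

The maximum is over boxes $I\subset\{z\in\mathbb R^E:z\le x_E\}$. For $E=\emptyset$ the restriction $X_E\in I$ is void. Our estimator of $K_j$ is

$$\widehat K_j(J\mid x)=\min_{D\in\mathcal D_j}\ \max_{D'\in\mathcal D_j}L_{j,D\cup D'}(J\mid x). \tag{2.3}$$

This depends on $J$ only through the observed values of $X_j$ that $J$ contains. It vanishes if there are none, is less than one, and increases with both $J$ and $x$. So it defines a monotone sub-probability kernel carried by the observed values of $X_j$. For fixed $M$ it can be evaluated in time polynomial in $n$ and $p$.

### 2.4 Estimation for extreme quantiles

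Put $\widehat P(dx)=\prod_{j=1}^p\widehat K_j(dx_j\mid x_{<j})$ and

$$\widehat Q(\alpha)=\inf\{t:\ \widehat P(h>t)\le\alpha\}.$$

To compute this, draw $X_1^\star,\dots,X_p^\star$ in turn from the kernels (2.3) and record $\xi^\star=h(X^\star)$. If a draw falls in the missing mass, record $\xi^\star=-\infty$. Then $\widehat Q(\alpha)$ is the upper $\alpha$-quantile of $\xi^\star$. We ignore the Monte Carlo error, since the bootstrap sample can be made as large as desired.

## 3 Theoretical properties

### 3.1 A simultaneous bound on the relative error

The uncertainty about the structure is measured by

$$k=\max_j\max_{D\in\mathcal D_j}\#(D\setminus D_j)\le M,\qquad q=\max_j\#\Big(\bigcup_{D\in\mathcal D_j}D\setminus D_j\Big)\le p .$$

For $\tau\in(0,1]$, which enters only the analysis, put $\Lambda=64\varepsilon^2(\log n)^m$ and

$$e(r)=\min\Big\{1,\ (2m+1)\Big(\frac{\Lambda}{\tau^kr}\Big)^{1/(m+2)}\Big\},\qquad \Delta(A)=pq\tau+\sum_{j=1}^pE\{e(R_j)\mid X\in A\}.$$

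If the structure is known, then $k=q=0$ and $\tau$ disappears.

**Theorem 1.** Let A1 and A2 hold with $D_j\in\mathcal D_j$ for all $j$. On $\Omega$, for every $\tau\in(0,1]$ and every upper set $A$ with $P(A)>0$,

$$1-\Delta(A)\le\frac{\widehat P(A)}{P(A)}\le1. \tag{3.1}$$

On the same event, for every increasing $h$ and all $\alpha,\alpha'\in(0,1)$,

$$\widehat Q(\alpha')\le Q(\alpha'),\qquad\text{and}\qquad \widehat Q(\alpha')\ge Q(\alpha)\ \text{ if }\ \alpha'<\{1-\Delta(A_\alpha)\}\alpha. \tag{3.2}$$

**Proof.** We work on $\Omega$, and fix $j$ in the first three steps. We use Harris's (1960) inequality, that increasing functions of independent variables are nonnegatively correlated.

*Step 1: one box.* Let $E$ be a union of two candidates with $E\supset D_j$, and let $I$ be a box below $x_E$. Put $\pi=P(X_E\in I)$. If $\pi=0$, the squared bracket in $L_{j,E}$ vanishes. Otherwise put $\sigma=P(X_j\in J\mid X_E\in I)$.

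By (2.2) the squared bracket is at most $\sigma$, and A1 gives $\sigma\le K_j(J\mid x_{D_j})$. Taking $D=D_j$ in (2.3), we get

$$\widehat K_j(J\mid x)\le K_j(J\mid x_{D_j})\quad\text{for all }x\text{ and all rays }J. \tag{3.3}$$

In the other direction, put $a=2\varepsilon/\sqrt\pi$. The bracket is at least $(\sqrt\sigma-a)_+/(1+a)\ge(\sqrt\sigma-2a)_+$. Hence

$$L_{j,E}(J\mid x)\ge\big(\sqrt\sigma-4\varepsilon/\sqrt\pi\big)_+^2. \tag{3.4}$$

*Step 2: choosing the box.* Apply successive conditional quantile transforms in the order given by A2. This standard construction (see Müller and Scarsini 2001) lets us write

$$X_{D_j}=t(V),\qquad X_{<j}=T(X_{D_j},W).$$

Here $V$ is uniform on $(0,1)^m$, with dummy coordinates if necessary, and $t$ is decreasing. The vector $W$ has independent uniform coordinates, and $T$ is increasing with $T(z,w)_{D_j}=z$. By A1 we may take $W$ independent of $(V,X_j)$.

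Call $(z,w)$ *regular* if $P\{T_i(z,W)\le T_i(z,w)\}\ge\tau$ for every $i\notin D_j$ that belongs to a candidate in $\mathcal D_j$. For each $z$, the regular values of $w$ form an upper set of probability at least $1-q\tau$.

Take $u\in(0,1)^m$ and $\eta\in(0,1)$. Put $z=t((1-\eta)u)$ and $x=T(z,w)$, with $(z,w)$ regular. For $D\in\mathcal D_j$ and $E=D\cup D_j$, consider the box

$$I=\{x'\in\mathbb R^E:\ t(u)\le x'_{D_j}\le z,\ \ x_i'\le x_i\text{ for }i\in E\setminus D_j\}.$$

We have $X_E\in I$ whenever $(1-\eta)u\le V\le u$ and $T_i(z,W)\le x_i$ for all $i\in E\setminus D_j$. By independence and Harris's inequality, $\pi\ge\eta^m|u|\tau^k$. Also $\sigma\ge K_j(J\mid t(u))$. Taking $D'=D_j$ in (2.3) and using (3.4), we obtain

$$\widehat K_j(J\mid T(z,w))\ge\Big(\sqrt{K_j(J\mid t(u))}-\frac{4\varepsilon}{\sqrt{\eta^m\tau^k|u|}}\Big)_+^2. \tag{3.5}$$

For $v\in(0,1)^m$, let $K^-(J\mid v)$ be the supremum of the right side over rational $\eta\in(0,1)$ with $u=v/(1-\eta)\in(0,1)^m$. This increases with $J$ and does not involve $w$.

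*Step 3: integrating the loss.* Let $B\subset\mathbb R^{C_j}$ be an upper set, with sections $B_z=\{y:(z,y)\in B\}$. Put $s(u)=K_j(B_{t(u)}\mid t(u))$ and $b=P_{C_j}(B)=\int s(u)\,du$.

Fix a rational $\eta$ and substitute $v=(1-\eta)u$. Since $B_{t(v)}\supset B_{t(u)}$,

$$\int K^-(B_{t(v)}\mid v)\,dv\ge(1-\eta)^m\int_{[1/n,1)^m}\Big\{s(u)-8\varepsilon\sqrt{\frac{s(u)}{\eta^m\tau^k|u|}}\Big\}\,du .$$

The omitted part of the cube has volume at most $m/n$, and $\int_{[1/n,1)^m}du/|u|=(\log n)^m$. By the Cauchy–Schwarz inequality the right side is at least

$$b-m\eta b-\frac mn-\sqrt{\frac{b\Lambda}{\eta^m\tau^k}} .$$

By continuity this lower bound holds for every $\eta\in(0,1)$.

If $\tau^kb>\Lambda$, choose $\eta^{m+2}=\Lambda/(\tau^kb)$. The square root then equals $\eta b$, and $1/n\le\Lambda\le\eta b$. If $\tau^kb\le\Lambda$, then $e(b)=1$. In both cases

$$\int K^-(B_{t(v)}\mid v)\,dv\ge b\{1-e(b)\}\ge E\big[1_B(X_{C_j})\{1-e(R_j)\}\big]. \tag{3.6}$$

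The last inequality holds because an upper set containing $x_{C_j}$ contains the orthant above it, so that $b\ge R_j(x)$.

Now let $G\ge0$ be a bounded increasing function of $x_{\le j}$. For each $a$ and $w$, the set $B^{a,w}=\{(z,y):G(T(z,w),y)>a\}$ is an upper set, and it grows with $w$. Thus

$$\varphi(v,w)=\int_0^\infty K^-(B^{a,w}_{t(v)}\mid v)\,da$$

is increasing in $w$. By (2.1) and (3.5), $\widehat K_jG(X_{<j})\ge\varphi(V,W)$ whenever $(t(V),W)$ is regular. Harris's inequality, applied for fixed $V$, gives $E\,\widehat K_jG\ge(1-q\tau)_+E\varphi(V,W)$. Integrating (3.6) over $a$ and $w$ gives $E\varphi(V,W)\ge E[G\{1-e(R_j)\}]$. Hence

$$E\,G(X_{\le j})-E\,\widehat K_jG(X_{<j})\le E\big[G(X_{\le j})\{q\tau+e(R_j)\}\big]. \tag{3.7}$$

*Step 4: chaining.* Put $G_p=H_p=1_A$, and define $G_{j-1}=\widehat K_jG_j$ and $H_{j-1}=K_jH_j$. Then $G_0=\widehat P(A)$ and $H_j(X_{\le j})=P(X\in A\mid X_{\le j})$.

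Every $G_j$ is increasing, so (3.3) and backward induction give $G_j\le H_j$. In particular $\widehat P(A)\le P(A)$ for every upper set. Since $R_j$ is a function of $X_{\le j}$, (3.7) yields

$$EG_j-EG_{j-1}\le E\big[H_j\{q\tau+e(R_j)\}\big]=E\big[1_A(X)\{q\tau+e(R_j)\}\big].$$

Summing over $j$ proves (3.1).

Finally, $\widehat P\{h>Q(\alpha')\}\le P\{\xi>Q(\alpha')\}\le\alpha'$. For $t<Q(\alpha)$ and $\alpha'$ as in the second part of (3.2), we have $\widehat P(h>t)\ge\widehat P(A_\alpha)>\alpha'$. This proves (3.2). ∎

**Remark 2.** Suppose that $\sum_jP(R_j<r\mid X\in A)\le\gamma/3$, with $\gamma\in(0,1)$, and that $m$ is fixed. For a known structure, the relative error is at most $\gamma$ once $n$ is of order $(p/\gamma)^{m+2}/r$, up to logarithmic factors. If the ordering is known but the parents are not, use all sets of size at most $m$ as candidates. The choice $\tau=\gamma/(3p^2)$ shows that this costs a further factor of order $(p^2/\gamma)^m$. The probability $P(A)$ appears in neither requirement.

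### 3.2 The range of estimable quantiles

For the converse we use two further conditions.

**B1.** Every nonempty $D_j$ is contained in $C_i$ for some $i<j$.

**B2.** $P$ has an MTP$_2$ density of the form $\prod_j\psi_j(x_{C_j})$. This density and all its marginal densities are positive and finite.

Condition B1 says that the structure is decomposable, and truncated D-vines satisfy it. Given such sets $D_j$, let $\mathcal P$ be the class of laws satisfying B2.

Every law in $\mathcal P$ satisfies A1 and A2. To see this, integrate out $x_p,x_{p-1},\dots$ in turn. Each integration leaves a function of $x_{D_j}$, which by B1 is absorbed into an earlier factor. This gives the conditional independence, and Remark 1(iii) gives the monotonicity.

For an estimator $\check Q$, the expression $P(\xi>\check Q)$ denotes the exceedance probability for a new observation, given the data.

**Theorem 2.** Assume B1, let $P\in\mathcal P$, and let $\xi$ have a continuous distribution. Take $r\in(0,1)$ and $\beta\in(0,1/2]$, and put $\lambda=6\beta^{-1}\{2+\log_2(1/r)\}^{m+1}$. Suppose that

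$$P(R_j\le r\mid X\in A_\alpha)\ge\beta\ \text{ for some }j,\qquad 2^{m+1}\lambda nr\le1/3.$$

Then there is $P'\in\mathcal P$ with $1/2\le dP'/dP\le1+\lambda$ such that every estimator $\check Q$ satisfies at least one of

$$P^n\big\{P(\xi>\check Q)\le(1-\beta/2)\alpha\big\}\ge\tfrac13,\qquad P'^n\big\{P'(\xi>\check Q)\ge3\alpha/2\big\}\ge\tfrac13 .$$

**Proof.** We first cover $\{x:R_j(x)\le r\}$ by a few small orthants. Let $\kappa=\lceil\log_2(1/r)\rceil$. For $i\in C_j$, mark the points at which the survival function of $X_i$ equals $1,1/2,\dots,2^{-\kappa}$, the first being $-\infty$. Given $x$ with $R_j(x)\le r$, round each $x_i$, $i\in C_j$, down to a marked point. Consider the upper orthant in these coordinates at the rounded point.

If some coordinate is rounded to its last mark, this orthant has probability at most $r$. Otherwise each rounding at most doubles a marginal survival probability. By Remark 1(iii), the probability of an upper set given $X_i=a$ increases with $a$, and so does its probability given $X_i\ge a$. Each rounding therefore at most doubles the probability of the orthant. So $\{R_j\le r\}$ is covered by at most $(\kappa+1)^{m+1}\le\lambda\beta/6$ orthants, each of probability at most $2^{m+1}r$.

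Put $t_0=Q((1-\beta/2)\alpha)$ and $A=\{h\ge t_0\}$. Then $P(R_j\le r\mid X\in A)\ge\beta/2$, so one of the orthants, say $O$, has $P(O\mid A)\ge3/\lambda$. Define

$$\frac{dP'}{dP}=\frac{1+\lambda1_O}{1+\lambda P(O)} .$$

The function $1_O$ is supermodular and depends only on $x_{C_j}$. Hence $1+\lambda1_O=(1+\lambda)^{1_O}$ is MTP$_2$, and $P'\in\mathcal P$.

Since $\lambda P(O)\le1/(3n)$, the density ratio lies in $[1/2,1+\lambda]$, and the total variation distance between $P^n$ and $P'^n$ is at most $1/3$. Also $P'(A)\ge2P(A)\ge3\alpha/2$. It follows that

$$P^n(\check Q>t_0)+P'^n(\check Q\le t_0)\ge2/3 .$$

These two events imply the respective events in the statement. ∎

Call $\check Q$ *consistent at level* $\alpha=\alpha_n$ if $P(\xi>\check Q)/\alpha\to1$ in probability. For a fixed law with $Q$ positive and regularly varying at zero, and $\alpha\to0$, this implies the ratio consistency $\check Q/Q(\alpha)\to1$ studied by Gong *et al.* (2015).

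Let $\overline Q$ be the largest of the estimates $\widehat Q$ over the $p!$ orderings of the variables, computed with $\delta=1/n$ and with all subsets of predecessors as candidates. It uses only the data and $h$.

**Theorem 3.** Fix $p$ and a structure satisfying B1. Let $P\in\mathcal P$, $h$ and $\alpha$ depend on $n$ arbitrarily, with $h$ increasing and $\xi$ continuously distributed.

(i) Suppose that $nR/(\log n)^{m+1}\to\infty$ in probability given $X\in A_\alpha$. Then $\overline Q(c\alpha)$ is consistent at level $c\alpha$ for every $c\in(0,1)$.

(ii) Suppose that $\limsup_nP(R\le r_n\mid X\in A_\alpha)>0$ for some $r_n>0$ with $nr_n(\log n)^{m+1}\to0$. Then there are $c_0<1$ and laws $P'\in\mathcal P$, with $1/2\le dP'/dP\le O\{(\log n)^{m+1}\}$, such that for no $c\in(c_0,1]$ is any estimator consistent at level $c\alpha$ under both $P$ and $P'$.

**Proof.** (i) Here $\Omega$ covers all boxes and is the same for every ordering. By Remark 1(iii), Theorem 1 applies in every ordering, with all predecessors as parents. Hence $\overline Q(c\alpha)\le Q(c\alpha)$ on $\Omega$.

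In the original ordering, Theorem 1 also applies with the sets $D_j$, and $\Lambda=O\{(\log n)^{m+1}/n\}$. Fix $c'\in(c,1)$. The hypothesis on $R$ also holds given $X\in A_{c'\alpha}$, so $\limsup\Delta(A_{c'\alpha})\le p^2\tau$ for each fixed $\tau$. Taking $\tau$ small, (3.2) gives $\overline Q(c\alpha)\ge Q(c'\alpha)$ on $\Omega$ for large $n$. So the exceedance probability lies in $[c\alpha,c'\alpha]$. Now let $c'\downarrow c$.

(ii) We may increase $r_n$ to ensure that $r_n\ge n^{-2}$. Along a subsequence, one index $j$ has $P(R_j\le r_n\mid X\in A_\alpha)\ge\beta$ for a fixed $\beta\in(0,1/2]$. Then $\lambda=O\{(\log n)^{m+1}\}$ and $\lambda nr_n\to0$. Theorem 2 gives the result with $c_0=1-\beta/2$. ∎

**Remark 3.** Perturbations of the size used in (ii) do no harm well inside the range (i). Suppose that $P(R\le n^{a-1}\mid X\in A)=O(n^{-a})$ for some $a>0$, with $A$ an upper set. A density ratio between $1/2$ and a power of $\log n$ lowers each $R_j$ by at most a factor of two, and raises probabilities given $A$ by at most a power of $\log n$. For fixed $p$, Theorem 1 then gives $\widehat P(A)/P'(A)\to1$ in probability, uniformly over all such $P'\in\mathcal P$.

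### 3.3 The optimal rate

The exponent $1/(m+2)$ in Theorem 1 can be improved by an estimator that is allowed to err in both directions. In this subsection the structure is known, so $\mathcal D_j=\{D_j\}$. Put $d=m+1$ and $\ell=\log(np/\delta)$. Constants $c,c_1,c_2,c_3$ are positive and depend only on $m$. For finite measures define

$$\rho(\mu,\nu)=\sup_{B\text{ upper}}\big|\mu(B)^{1/d}-\nu(B)^{1/d}\big| .$$

Let $\widetilde K_j$ minimize $\rho(P_{n,D_j}\otimes K,\ P_{n,C_j})$ over the monotone sub-probability kernels $K$ that are carried by the observed values of $X_j$ and satisfy $K(J\mid x)\le2\widehat K_j(J\mid x)$ for all rays $J$.

The criterion involves $K$ only at the observed parent values, so this is a continuous problem on a compact finite-dimensional set. A solution extends to every $x$ by taking the maximum of $K(J\mid x')$ over observed $x'\le x$, or zero if there is none. Put $\widetilde P=\prod_j\widetilde K_j$.

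**Theorem 4.** Under A1 and A2, with probability at least $1-2\delta$, every upper set $A$ with $P(A)>0$ satisfies

$$\Big|\frac{\widetilde P(A)}{P(A)}-1\Big|\le E\Big\{\prod_{j=1}^p(1+\tilde e_j)-1\ \Big|\ X\in A\Big\},\qquad\tilde e_j=\min\Big\{1,\ \frac{c_1\ell^{m+3}}{(nR_j)^{1/(m+1)}}\Big\}. \tag{3.8}$$

We need a relative version of the classical dyadic bound for lower layers; compare Dudley (1982).

**Lemma 2.** Under A1 and A2, with probability at least $1-\delta$, we have $\rho(P_{n,C_j},P_{C_j})\le c\ell^{m+3}n^{-1/d}$ for all $j$.

**Proof.** The vector $X_{C_j}$ is a decreasing function of a uniform vector in $(0,1)^d$. So it suffices to treat the uniform law $\mu$, its empirical measure $\mu_n$, and sets $B$ with decreasing indicators.

Apply Lemma 1 to the boxes in the cube, with $\delta/p$ in place of $\delta$. This gives a number $v_0\in[1/n,c\ell/n]$ such that every box $I$ satisfies

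$$\mu_n(I)\le4\max\{\mu(I),v_0\},\qquad|\mu_n(I)-\mu(I)|\le3\sqrt{v_0\mu(I)}\ \text{ if }\mu(I)\ge v_0 .$$

Let $b=\mu(B)$ and $\kappa=\lceil\log_2n\rceil$. The slabs $\{u_i\le2^{-\kappa}\}$ contribute at most $cv_0$ to $|\mu_n(B)-b|$. Divide the rest of the cube into the $\kappa^d$ cells $\prod_i(2^{-l_i-1},2^{-l_i}]$. A cell that meets $B$ has volume $v\le b$, because $B$ then contains $\prod_i(0,2^{-l_i-1}]$. If $v<v_0$, the cell contributes at most $4v_0$.

Otherwise bisect the cell repeatedly in all directions, up to the last generation $g$ with $v2^{-gd}\ge v_0$. In generation $i$, each diagonal line of subcells contains at most one that meets both $B$ and its complement. So there are at most $d2^{i(d-1)}$ such subcells. The part of $B$ in the cell thus consists of at most $c2^{i(d-1)}$ whole subcells of each generation $i\le g$, together with parts of at most $d2^{g(d-1)}$ subcells of generation $g$. Since $d\ge2$, its contribution is at most

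$$c\sum_{i=0}^g2^{i(d-1)}\sqrt{v_0v2^{-id}}+c2^{g(d-1)}v_0\le c\kappa\,v^{1-1/d}v_0^{1/d}.$$

Therefore $|\mu_n(B)-b|\le c\kappa^{d+1}(b^{1-1/d}v_0^{1/d}+v_0)$. To finish, use $|a^{1/d}-b^{1/d}|\le|a-b|/b^{1-1/d}$ if $b\ge v_0$, and $|a^{1/d}-b^{1/d}|\le|a-b|^{1/d}$ otherwise. Then take a union bound over $j$. ∎

**Proof of Theorem 4.** Work on the intersection of $\Omega$ and the event in Lemma 2. Fix $j$, and write $D=D_j$ and $C=C_j$.

If $K$ is monotone and $B$ is an upper set, then $g(z)=K(B_z\mid z)$ is increasing with values in $[0,1]$, and $(\mu\otimes K)(B)=\int_0^1\mu(g>a)\,da$. Minkowski's inequality in $L^d(0,1)$ gives

$$\rho(\mu\otimes K,\nu\otimes K)\le\rho(\mu,\nu). \tag{3.9}$$

Define a monotone kernel by $K^\circ(J\mid z)=\min\{K_j(J\mid z),2\widehat K_j(J\mid z)\}$ for rays $J$. Use the notation of Step 3 above, with $v=(1-\eta)u$. By (3.5), $K^\circ(B_{t(v)}\mid t(v))\ge s(u)$ whenever $s(u)\ge256\varepsilon^2/(\eta^m|u|)$. Integrating as in that step,

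$$b\ge(P_D\otimes K^\circ)(B)\ge b-m\eta b-m/n-4\Lambda/\eta^m .$$

When $b>\Lambda$, choose $\eta^d=\Lambda/b$. The deficit is then at most $(2m+4)b^{1-1/d}\Lambda^{1/d}$, and this bound is trivial when $b\le\Lambda$. Hence $\rho(P_D\otimes K^\circ,P_C)\le(2m+4)\Lambda^{1/d}$.

Round the output of $K^\circ$ down to the nearest observed value of $X_j$, discarding it if there is none. The resulting kernel is feasible in the definition of $\widetilde K_j$. Rounding does not increase the criterion, since it fixes $P_{n,C}$ and pulls upper sets back to upper sets. By optimality, (3.9) and the triangle inequality,

$$\rho(P_D\otimes\widetilde K_j,P_C)\le4\rho(P_{n,C},P_C)+\rho(P_D\otimes K^\circ,P_C)\le\zeta:=c\ell^{m+3}n^{-1/d}.$$

By (3.3), $a=(P_D\otimes\widetilde K_j)(B)$ lies in $[0,2b]$. So $|a-b|\le b\min(1,2d\zeta b^{-1/d})$. As in (3.6), this is at most $E\{1_B(X_C)\tilde e_j\}$ for a suitable $c_1$. Apply this to the level sets of $G(T(\cdot,w),\cdot)$, and integrate over the level and $w$. For bounded increasing $G\ge0$ we obtain

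$$|E\,\widetilde K_jG(X_{<j})-E\,G(X_{\le j})|\le E(G\tilde e_j). \tag{3.10}$$

Let $\Pi_j=\prod_{i\le j}(1+\tilde e_i)$, which is an increasing function of $X_{\le j}$. We claim that every such $G$ satisfies $|\int G\,d\widetilde P_j-EG|\le E\{G(\Pi_j-1)\}$, where $\widetilde P_j=\prod_{i\le j}\widetilde K_i$. This is trivial for $j=0$. Apply the claim for $j-1$ to $\widetilde K_jG$, and then apply (3.10) to $G$ and to $G(\Pi_{j-1}-1)$. This gives

$$\begin{aligned}\Big|\int G\,d\widetilde P_j-EG\Big|&\le E\,\widetilde K_j\{G(\Pi_{j-1}-1)\}+E(G\tilde e_j)\\&\le E\{G(\Pi_{j-1}-1)(1+\tilde e_j)\}+E(G\tilde e_j)=E\{G(\Pi_j-1)\}.\end{aligned}$$

Take $j=p$ and $G=1_A$. ∎

The next result shows that, apart from the logarithms, the dependence of (3.8) on $p$, $n$ and the clique probabilities cannot be improved in general.

**Theorem 5.** Let $p$ be a multiple of $d=m+1$, and let $1/n\le r\le1/2$. There are parent sets of size at most $m$, a finite family of laws satisfying A1 and A2 with these sets, and a finite family $\mathcal A$ of upper sets of probability at most $r^{p/d}$, with the following properties.

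(i) For each law and each $A\in\mathcal A$, the right side of (3.8) is at most $\exp\{c_2p\ell^{m+3}(nr)^{-1/d}\}-1$.

(ii) For every estimator $\check P$ there is a law in the family under which, with probability at least $1/8$,

$$\max_{A\in\mathcal A}\big|\log\{\check P(A)/P(A)\}\big|\ge c_3\,p\,(nr)^{-1/d}.$$

**Proof.** *The laws.* Let $L=4\lceil(nr)^{1/d}\rceil$, and divide $[0,1)^d$ into the cells $\prod_i[a_i/L,(a_i+1)/L)$. For some $s_0$, the set $\mathcal H$ of cells inside $[1/4,3/4)^d$ with $\sum_ia_i=s_0$ has at least $(L/2)^{d-1}/d$ members. Let $\psi(s)=\sin(2\pi s)1_{[0,1]}(s)$. For $\sigma\in\{-1,1\}^{\mathcal H}$ put

$$f_\sigma(x)=1+\frac{2x_d-1}{2m}\sum_{i=1}^m(2x_i-1)+\frac1{16m}\sum_{a\in\mathcal H}\sigma_a\prod_{i=1}^d\psi(Lx_i-a_i).$$

This is a density on the unit cube with values in $[1/4,2]$. Its first $m$ coordinates are independent and uniform.

Differentiate the conditional survival function of the last coordinate at $y$ with respect to $x_i$, $i\le m$. The second term contributes $y(1-y)/m$. The third contributes at most $2/(16m)$ in absolute value, and only for $y\in[1/4,3/4]$, where $y(1-y)\ge3/16$. So this conditional law is monotone.

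Let $X$ consist of $p/d$ independent blocks, each with its own sign vector. A block has density $f_\sigma$ with probability $r$, and is otherwise uniform on $(-1,0)^d$. The parents of a variable are its predecessors in its block. Use the uniform kernel on $(-1,0)$ if some parent is negative, and cap parent values at one otherwise. All kernels are then monotone, and A1 and A2 hold.

*The events.* For $S\subset\mathcal H$, let $B_S$ be the upper set generated by the cells with $\sum_ia_i>s_0$ and the corners $\prod_i[(a_i+\frac12)/L,(a_i+1)/L)$, $a\in S$. Within $[0,1)^d$ it is exactly the union of these sets. It contains $[3/4,1)^d$, and

$$\int_{B_S}f_\sigma=\text{(a term free of }\sigma)+\frac{(-\pi L)^{-d}}{16m}\sum_{a\in S}\sigma_a. \tag{3.11}$$

Let $\mathcal A$ consist of the products of one set $B_S$ from each block.

(i) Given $A$, the blocks are independent with densities at most $c$ on the unit cube. Within a block, $R_j\ge(r/4)\prod_i(1-X_i)$. Since $d\ge2$, this gives $E(\tilde e_j\mid X\in A)\le c\ell^{m+3}(nr)^{-1/d}$. The product of $1+\tilde e_j$ over a block is at most $1+2^d\sum\tilde e_j$. Multiplying over the blocks proves (i).

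(ii) Suppose that two sign arrays $\sigma$ and $\sigma'$ differ in $H$ places in total. At least $H/2$ of the differences have the same sign. Let these places define the sets $S$, and hence an event $A$. The log ratios of the block probabilities then have a common sign, and (3.11) gives

$$|\log\{P_\sigma(A)/P_{\sigma'}(A)\}|\ge cHL^{-d}.$$

Let $\check\sigma$ minimize the loss in (ii) over the sign arrays. By the triangle inequality, the loss at the true array is at least $cL^{-d}$ times the number of wrong signs in $\check\sigma$.

Changing one sign gives a Kullback–Leibler divergence between the sample laws of at most $4nr(8m)^{-2}L^{-d}\le1/16$. The total variation distance is therefore below $1/2$. Let $N=(p/d)\#\mathcal H$ be the number of signs. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), under some array the expected number of wrong signs is at least $N/4$. So at least $N/8$ are wrong with probability at least $1/8$. Since $NL^{-d}\ge cp/L$, (ii) follows. ∎

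## 4 Examples

**Example 1: Gaussian portfolios.** Assume B1, and let $X\sim N(0,\Sigma)$ be a fixed law in $\mathcal P$. Let $\xi=w'X$ with $w\ge0$ and $\operatorname{Var}(\xi)=1$. Let $v_j=\operatorname{Var}\{E(\xi\mid X_{C_j})\}$ be the share of the variance explained by the $j$-th clique.

Given $X\in A_\alpha$, we have $X=z\Sigma w+O_p(1)$ as $\alpha\to0$, where $z=Q(\alpha)$ and $z^2\sim2\log(1/\alpha)$. Put $y=(\Sigma w)_{C_j}$. The regression coefficients $\Sigma_{C_j}^{-1}y$ are nonnegative, because $E(\xi\mid X_{C_j})$ is increasing. So the Gaussian quadratic form on the orthant above $y$ is minimized at $y$, where it equals $v_j$. Hence $R_j=\alpha^{v_j+o_p(1)}$ given $X\in A_\alpha$.

For $\alpha=n^{-a}$, part (i) of Theorem 3 therefore applies if $a<a^*$, and part (ii) applies if $a>a^*$, where

$$a^*=1/\max_jv_j .$$

For the mean of a stationary AR(1) sequence with $0<\phi<1$ and $p$ even, the maximum is attained at the middle pair. This gives

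$$a^*=\frac{p(1-\phi^2)-2\phi(1-\phi^p)}{2(1+\phi)(1-\phi^{p/2})^2},$$

which is tabulated in Section 1.

**Example 2: Heavy-tailed sums.** Assume B1, and let $P\in\mathcal P$ be a fixed law on $(0,\infty)^p$ with a common regularly varying marginal survival function $\bar F$. Let $\xi=\sum_jX_j$. On $A_\alpha$ some component is at least $Q(\alpha)/p$, so

$$R\le\bar F\{Q(\alpha)/p\}=O[\bar F\{Q(\alpha)\}]=O(\alpha).$$

Theorem 3(ii) applies as soon as $n\alpha(\log n)^{m+1}\to0$. In this model no method can go more than a logarithmic factor beyond the sample. This agrees with the poor accuracy that Gong *et al.* (2015) report for means of $t_4$ variables.

**Example 3: Exponentially small probabilities.** Let $X$ be a Markov chain with uniform margins, whose pair copulas are as in Remark 1(ii) and have densities between $1/b$ and $b$. Frank copulas with bounded positive parameters qualify. Let $A=\{\min_jx_j>1/2\}$, so that $P(A)\le\{1-1/(2b)\}^p$.

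Given $X\in A$, the vector $X$ is a Markov chain on $(1/2,1)$ with initial and transition densities at most $2b^4$. Also $R_j\ge(1-X_{j-1})(1-X_j)/b$ for $j\ge2$. With $\delta=1/n$ and $p\le n$, it follows that

$$E(\tilde e_j\mid X\in A,\ X_{\le j-2})=O\{n^{-1/2}(\log n)^4\}.$$

Split the product in (3.8) into even and odd $j$, apply the Cauchy–Schwarz inequality, and use $(1+\tilde e_j)^2\le1+3\tilde e_j$. The relative error is then at most $\exp[O\{pn^{-1/2}(\log n)^4\}]-1$. This tends to zero when $p=o\{n^{1/2}/(\log n)^4\}$. So probabilities as small as $\exp(-n^{1/2-o(1)})$ are estimated with vanishing relative error, although every margin and every pair copula is unknown.

## Conclusions

For increasing functions of positively dependent variables, the conditional independence in a truncated vine is enough to estimate quantiles far outside the sample. The principle of Gong *et al.*, that no component need be extreme, takes the following nonparametric form: no clique may be more extreme than the data. In fixed dimension, for totally positive decomposable models, this condition is both sufficient and necessary up to powers of $\log n$.

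Three limitations remain. The logarithmic gap in Theorem 3 is not closed. Negative dependence is excluded, so the AR(2) process in the simulations of Gong *et al.*, which has a negative partial autocorrelation, is not covered. Finally, the constant in $\varepsilon$ is conservative, and we have not examined the numerical performance of the estimators in small samples.
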